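# Sharp Noise Margins for Model-Free Feedback Optimization of Strongly Convex Programs with Hard and Asymptotic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the order of the additive state noise that model-free feedback optimization can tolerate. We consider smooth, strongly convex programs with bounded multipliers and at least one unknown asymptotic constraint. The hard feasible set is an arbitrary convex body of dimension at least two. For the projected primal-dual zeroth-order dynamics (P-PDZD) of Chen, Poveda and Li, small noise of size $\bar e$ forces a worst-case steady-state distance of order $\bar e^{1/3}$ from the solution. This holds for all gains, filter constants, probing amplitudes and waveforms once the probing is sufficiently fast, and an explicit tuning attains it. We prove that no controller can improve on the order $\bar e^{1/2}$, and we attain this order with a barrier variant whose probing adapts to the hard set. If the solution lies a fixed distance inside the hard set, the optimal order is $\bar e$, and the P-PDZD attains it.

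## I. Introduction

This paper studies how accurately a controller can hold an unknown plant at the solution of a constrained optimization problem when the plant does not receive exactly the commanded input. Chen, Poveda and Li [1] distinguish known *hard constraints*, which must hold at every instant, from unknown *asymptotic constraints*, which must hold in steady state. Their P-PDZD estimates gradients by extremum seeking (ES) and handles the asymptotic constraints with multipliers. It projects onto a shrunken copy of the hard set, so that the probing signal cannot cause a violation.

The robustness result [1, Corollary 1] asserts that some positive level of state noise is tolerated at each precision. It does not quantify this level, and to our knowledge neither do the structural robustness results in [2], [3]. It also measures the error from the solution of the *shrunken* problem. These two issues are linked, because a larger probing amplitude suppresses noise but requires more shrinking. We ask how far the corollary can be improved when the error is measured from the true solution.

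Quantitative results are available in neighboring settings. Disturbance bounds for ES without hard constraints appear in [4], [5]. In derivative-free optimization, value noise of size $\Delta$ gives the familiar finite-difference error $\sqrt\Delta$ [6], and the largest admissible value noise is studied in [7]–[9]. In bandit optimization, fixed probing in a shrunken set [10] was improved by probing in the ellipsoids of a self-concordant barrier [11], [12]. These works do not give lower bounds over the tunings of a projected ES loop. They also do not describe how state noise interacts with the two types of constraints.

For the strongly convex class defined in Section II and small $\bar e$, our contributions are the following.

1. *(Limit of P-PDZD).* With sufficiently fast probing, every tuning has worst-case distance $\Omega(\bar e^{1/3})$ and time-averaged loss $\Omega(\bar e^{2/3})$. Both orders are attained.
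2. *(Limit of All Controllers).* Every controller has worst-case distance $\Omega(\bar e^{1/2})$ and loss $\Omega(\bar e)$, even for quadratic objectives, affine asymptotic constraints and constant noise.
3. *(Order-Optimal Dynamics).* A barrier variant with the same states and probing waveforms attains both universal bounds. It always respects the hard constraints, and it can be decentralized.
4. *(Inactive Hard Constraints).* If the solution is a fixed distance inside the hard set, the P-PDZD attains the optimal distance $\Theta(\bar e)$, even when the active asymptotic constraints are degenerate.

Several ingredients are borrowed. The probing ellipsoid in item 3 is that of Hazan and Levy [12], and barriers were used in ES in [13]. Square-root sensitivity of minimizers is classical [14]. Lemma 3 uses the merit function of [15]. Standard arguments for inexact subgradient methods bound the lower limit of the error [16], whereas we need its upper limit. Lemma 5 supplies this through a covering argument in the spirit of [17]. It is related to the last-iterate question in [18].

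Section II formulates the problem, and Section III presents the two controllers. Section IV states the bounds, and Section V concludes. The proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $\mathrm{Proj}$ is the Euclidean projection. The shrunken set is $\mathcal X_a:=\{x:x+a\mathbb B\subseteq\mathcal X\}$. The upper time average of a scalar signal is
$$\langle h\rangle:=\limsup_{T\to\infty}\frac1T\int_{t_0}^{t_0+T}h(t)\,dt .$$

## II. Problem Formulation and Motivating Example

### A. Problem Formulation

Fix $n\ge2$, $m\ge1$, and a compact convex set $\mathcal X\subset\mathbb R^n$ with nonempty interior. Let $r$ be the smaller of $1$ and the inradius of $\mathcal X$. Consider
$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal X,\qquad g_j(x)\le0,\quad j=1,\dots,m. \tag{1}$$
Denote its solution by $x^*$, its value by $f^*$, and its Lagrangian by $L(x,\lambda):=f(x)+\lambda^\top g(x)$. Fix a constant $H\ge(\operatorname{diam}\mathcal X+4)^2$.

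**Assumption 1.** (Problem Class). The functions $f,g_1,\dots,g_m$ are convex and differentiable, and $f$ is $1$-strongly convex. On $\mathcal X+\mathbb B$, their absolute values, their gradient norms and the Lipschitz constants of their gradients are at most $H$. Slater's condition holds, and (1) has a Lagrange multiplier $\lambda^*\in[0,H]^m$.

A controller commands a measurable input $\hat x(t)\in\mathcal X$ and observes
$$y_0(t)=f(\hat x(t)+e(t)),\qquad y(t)=g(\hat x(t)+e(t)). \tag{2}$$
The state noise $e$ is any measurable signal with $\|e(t)\|\le\bar e$, where $0<\bar e\le1$.

The controller may be any causal system for which the closed loop has solutions on $[t_0,\infty)$. It knows $\mathcal X$, $H$ and $\bar e$, and it accesses the plant only through (2). We measure its worst-case *distance* and *loss* by
$$\nu:=\sup\ \limsup_{t\to\infty}\|\hat x(t)-x^*\|,\qquad J:=\sup\ \max\Big\{\langle f(\hat x)\rangle-f^*,\ \max_j\langle g_j(\hat x)\rangle\Big\}.$$
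The suprema range over all problems satisfying Assumption 1, all noise signals, and all solutions from all initial states. Strong convexity gives $\frac12\|x-x^*\|^2\le L(x,\lambda^*)-f^*$ on $\mathcal X$. Hence every solution satisfies
$$\tfrac12\langle\|\hat x-x^*\|^2\rangle\le(1+\|\lambda^*\|_1)\,J. \tag{3}$$

**Remark 1.** Three features of this setting deserve comment.

1. We read the state noise of [1] as an error in the point where the plant is evaluated. The controller's internal variables are exact.
2. We assume neither independence of the active constraint gradients nor strict complementarity.
3. Convexity alone does not ensure convergence. For $f=-x$, $g=x$ and $\mathcal X=[-1,1]$, the gradient dynamics of [1] near the saddle point are $\dot x=k_x\alpha_x(1-\lambda)$ and $\dot\lambda=k_\lambda\alpha_\lambda x$. Their orbits are closed, so [1, Theorem 1] needs an additional hypothesis. Our proofs do not use the stability theorems of [1].

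### B. Motivating Example

Suppose that a monitored quantity depends strongly on a local device $x_2$ and weakly on a remote device $x_1$. For small $s>0$, take
$$\mathcal X=[-1,1]\times[0,2],\qquad f(x)=x_2-sx_1+\tfrac12\|x\|^2,\qquad g(x)=sx_1-x_2.$$
The solution is the origin, with multiplier $1$.

Shrinking the box by $a=4s^2$ makes the asymptotic constraint inactive and moves the solution to $(s,a)$. A probing radius $a$ can therefore cause an error of order $\sqrt a$. State noise, in turn, can corrupt the gradient estimate by order $\bar e/a$. The two errors balance at order $\bar e^{1/3}$.

## III. Model-Free Feedback Algorithms

**Assumption 2.** (Probing Signal). The signal $d:\mathbb R\to\mathbb R^n$ is measurable and $1$-periodic, with $\bar d:=\sup\|d\|<\infty$, $\int_0^1d=0$, and $\int_0^1dd^\top=\eta_dI$ for some $\eta_d>0$.

This covers the orthogonal probing signals of [1], with $\epsilon_\omega$ below denoting their common period. Both controllers use
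$$\begin{aligned}
\hat x&=x+\epsilon_aA(x)\,d(t/\epsilon_\omega),\\
\dot\lambda&=k_\lambda\big[\mathrm{Proj}_\Lambda(\lambda+\alpha_\lambda\mu)-\lambda\big],\\
\epsilon_g\dot\xi&=-\xi+\frac{y_0+\lambda^\top y}{\epsilon_a\eta_d}\,d(t/\epsilon_\omega),\\
\epsilon_g\dot\mu&=-\mu+y.
\end{aligned}\tag{4}$$
All parameters are positive. As in [1], the dual set $\Lambda$ is either $\mathbb R_+^m$ or a box $[0,M]^m$. We take $\lambda(t_0)\in\Lambda$, and the initial filter states are arbitrary.

### A. Projected Primal-Dual Zeroth-Order Dynamics

The P-PDZD consists of (4) and
$$A=I,\qquad \dot x=k_x\big[\mathrm{Proj}_{\mathcal X_a}(x-\alpha_x\xi)-x\big],\qquad a:=\bar d\epsilon_a, \tag{5}$$
with $x(t_0)\in\mathcal X_a$. The factor $\bar d$ makes the input feasible for every convex $\mathcal X$. Shrinking by $\epsilon_a$, as written in [1], only makes the constants in our lower bound depend on $\bar d$.

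### B. Barrier Primal-Dual Zeroth-Order Dynamics

Every convex body has a $\vartheta$-self-concordant barrier $\phi$ for some finite $\vartheta$ [19]. This is a convex $C^3$ function on $\operatorname{int}\mathcal X$ that tends to infinity at the boundary. Write $\|h\|_x^2:=h^\top\nabla^2\phi(x)h$ and $\omega(t):=t-\ln(1+t)$. We use the following properties, valid for $x,x'\in\operatorname{int}\mathcal X$ [20, Sections 4.1–4.2].

- (B1) If $\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal X$.
- (B2) $|\nabla\phi(x)^\top h|\le\sqrt\vartheta\,\|h\|_x$ and $|D^3\phi(x)[h,h',h']|\le2\|h\|_x\|h'\|_x^2$.
- (B3) $\nabla\phi(x)^\top(x'-x)\le\vartheta$.
- (B4) $\phi(x')\ge\phi(x)+\nabla\phi(x)^\top(x'-x)+\omega(\|x'-x\|_x)$.

The *barrier primal-dual zeroth-order dynamics* (B-PDZD) consist of (4) and
$$A(x)=\big(\nabla^2\phi(x)+\tau^{-1}I\big)^{-1/2},\qquad \dot x=-A(x)\,\mathrm{sat}\big(\xi/\tau+A(x)\nabla\phi(x)\big). \tag{6}$$
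Here $\mathrm{sat}$ clips each coordinate to $[-1,1]$. We require $0<\tau\le1$, $\epsilon_a\bar d<1$ and $x(t_0)\in\operatorname{int}\mathcal X$.

For a box with the logarithmic barrier, $A$ is diagonal. Its $i$-th entry is comparable to the smaller of $\sqrt\tau$ and the distance from $x_i$ to its limits. Thus a nearly saturated device probes very little, while the other devices retain their amplitude.

**Proposition 1.** *Under Assumptions 1 and 2, both systems have unique solutions on $[t_0,\infty)$, with $\hat x(t)\in\mathcal X$ and $\lambda(t)\in\Lambda$ throughout.*

### C. Decentralized B-PDZD for Multi-Agent Systems

Suppose that $\mathcal X=\prod_i\mathcal X_i$ and $f=\sum_if_i(x_i)$, where each $f_i$ obeys the bounds in Assumption 1. With $\phi=\sum_i\phi_i(x_i)$, the matrix $A$ is block diagonal and (6) separates across agents. Each agent demodulates its own cost plus the weighted constraints that involve it. Each multiplier is computed once and broadcast. Theorem 5 below also holds for this implementation.

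## IV. Performance Analysis

### A. Lower Bounds

The first result applies to every controller.

**Theorem 1.** (Square-Root Limit). *There is $c>0$, depending only on $\mathcal X$, such that every controller satisfies*
$$\nu\ge c\,\bar e^{1/2},\qquad J\ge c\,\bar e.$$
*Quadratic objectives, affine constraint functions and constant noise suffice for these bounds.*

The P-PDZD cannot reach this limit in the regime of [1], where the probing period is chosen last and is taken small.

**Theorem 2.** (Cube-Root Limit of P-PDZD). *There are $c,\bar e_0>0$, depending only on $\mathcal X$, with the following property. Let $\bar e\le\bar e_0$. Fix any $d$ satisfying Assumption 2, either type of dual set, and any positive $k_x,k_\lambda,\alpha_x,\alpha_\lambda,\epsilon_g,\epsilon_a$ with $\mathcal X_a\ne\emptyset$. Then, for all sufficiently small $\epsilon_\omega$, the P-PDZD satisfies*
$$\nu\ge c\,\bar e^{1/3},\qquad J\ge c\,\bar e^{2/3}.$$
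*The bounds remain true if the initial state is fixed arbitrarily.*

The problems used in the proof have identity Hessian, multipliers at most $1$, and Slater margin at least $r$. The problem witnessing the distance bound depends on the probing amplitude. A single fixed problem witnesses the loss bound at all these noise levels.

The next result shows that a different gradient estimator or optimization flow does not remove the obstruction, provided the loop still settles to the scale of its probing.

**Theorem 3.** (Fixed Probing and Shrinking). *For each $\beta\ge1$ there are $c,a_0,\bar e_0>0$, depending only on $\mathcal X$ and $\beta$, such that the following hold for every controller and every $\bar e\le\bar e_0$.*

*(a) Suppose all inputs have the form $x(t)+\pi(t)$, where $\pi$ is one prescribed bounded periodic signal with zero mean, and $x(t)+\pi(t')\in\mathcal X$ for all $t,t'$. Let $a:=\sup\|\pi\|$. If each problem has a noise-free solution whose input stays in a set of diameter at most $\beta a$, then $J\ge c\,\bar e^{2/3}$.*

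*(b) Let $0\le a\le a_0$. Suppose each problem that is feasible on $\mathcal X_a$ has a noise-free solution whose input stays within $\beta a$ of the minimizer of the shrunken problem. Then $\nu\ge c\,\bar e^{1/3}$.*

Theorem 3 uses the requirement that performance hold from every initial controller state. Theorems 1–3 are proved in Appendix B.

### B. Matching Upper Bounds

Fix $d$ satisfying Assumption 2, and choose
$$\Lambda=[0,H+1]^m,\quad k_\lambda=1,\quad \alpha_\lambda\le\bar e^2,\quad \epsilon_g\le\bar e^2,\quad \epsilon_\omega\le\bar e^2\epsilon_g. \tag{7}$$
The constants below depend only on $\mathcal X,m,H,d$ and, where relevant, $\vartheta$ or $r_0$.

**Theorem 4.** (Accuracy of P-PDZD). *Consider the P-PDZD with (7), $k_x=1$ and $\alpha_x=2$.*

*(a) For every $\epsilon_a\le\min\{1,r/\bar d\}$,*
$$\nu^2+J\le C\big(\epsilon_a+\bar e^2/\epsilon_a^2\big).$$
*For small $\bar e$, the choice $\epsilon_a=\bar e^{2/3}$ thus gives $\nu=O(\bar e^{1/3})$ and $J=O(\bar e^{2/3})$.*

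*(b) Fix $r_0\in(0,r)$, and restrict the class to problems with $x^*+r_0\mathbb B\subseteq\mathcal X$. There is a constant $\kappa$ such that, for small $\bar e$, the choice $\epsilon_a=\kappa\bar e$ gives $\nu\le C\bar e$. On this class, every controller has $\nu\ge\bar e$ for small $\bar e$.*

**Theorem 5.** (Order Optimality of B-PDZD). *There are constants $\epsilon_a,\bar e_0,C>0$ such that, for $\bar e\le\bar e_0$, the B-PDZD with (7) and $\tau=\bar e/\epsilon_a^2$ satisfies*
$$\nu\le C\,\bar e^{1/2},\qquad J\le C\,\bar e.$$

The proofs are in Appendix C. Together, the theorems determine the *noise margin*, meaning the largest noise level at which a small distance $\nu$ can be guaranteed.

| Setting | Distance | Noise margin |
|---|---|---|
| Best-tuned P-PDZD with fast probing | $\Theta(\bar e^{1/3})$ | $\Theta(\nu^3)$ |
| Best controller; order attained by B-PDZD | $\Theta(\bar e^{1/2})$ | $\Theta(\nu^2)$ |
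| Solution a fixed distance inside $\mathcal X$; order attained by P-PDZD | $\Theta(\bar e)$ | $\Theta(\nu)$ |

**Remark 2.** Under state noise, a known hard constraint is more costly than an unknown measured one. The outputs (2) share the same displacement. When only asymptotic constraints are active, its first-order effect cancels in $y_0+\lambda^{*\top}y$. A hard constraint has no measured output to provide this cancellation.

## V. Conclusion

In this paper, we determined the noise exponents of model-free feedback optimization for smooth, strongly convex programs with bounded multipliers on any convex body of dimension at least two. The margin of the P-PDZD with fast probing is cubic in the precision. Barrier-shaped probing makes it quadratic, and no controller does better on the whole class.

The results concern steady state. The tuning (7) uses a known noise bound and is not optimized for speed. Our constants for the distance grow exponentially with $m$ through Lemma 5, which is not needed for the loss. Sharp constants, and slow-probing tunings outside the hypotheses of Theorem 3, are left for future work.

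## Appendix A. Preliminary Lemmas

### A. Proof of Proposition 1

The right-hand sides are measurable in $t$ and locally Lipschitz in the state. By variation of constants, $\lambda(t)$ is an average of $\lambda(t_0)$ and points of $\Lambda$. The same argument keeps $x(t)$ in $\mathcal X_a$ under (5).

Under (6), we have $A\nabla^2\phi\,A\preceq I$. Hence $\|\dot x\|_x\le\sqrt n$ and $\|\hat x-x\|_x<1$. By (B2), $\phi(x(t))$ grows at most linearly, so $x$ cannot reach the boundary in finite time. By (B1), $\hat x\in\mathcal X$.

In both systems the outputs are therefore bounded. The remaining equations have linear growth, which excludes finite escape. ∎

### B. Filtering

Define
$$\mathcal F[h](t):=\epsilon_g^{-1}\int_{t_0}^te^{-(t-t')/\epsilon_g}h(t')\,dt'.$$
The states $\xi$ and $\mu$ equal $\mathcal F$ of their inputs, up to terms that tend to zero. If $h$ is bounded and $K$-Lipschitz, then
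$$\limsup_{t\to\infty}\|\mathcal F[h](t)-h(t)\|\le K\epsilon_g. \tag{8}$$

**Lemma 1.** *Let $\Psi(t,\theta)$ be bounded by $K$, $K$-Lipschitz in $t$, and measurable and $1$-periodic in $\theta$ with zero mean. Put $h(t)=\Psi(t,t/\epsilon_\omega)$. Then*
$$\Big\|\int_{t'}^th\Big\|\le K\epsilon_\omega(1+t-t'),\qquad \limsup_{t\to\infty}\|\mathcal F[h](t)\|\le K\epsilon_\omega(1+1/\epsilon_g).$$

*Proof.* Freezing the first argument shows that a full period contributes at most $K\epsilon_\omega^2$ to the integral. The incomplete period contributes at most $K\epsilon_\omega$. The second bound follows from the first and integration by parts:
$$\mathcal F[h](t)=\frac{e^{-(t-t_0)/\epsilon_g}}{\epsilon_g}\int_{t_0}^th+\frac1{\epsilon_g^2}\int_{t_0}^te^{-(t-t')/\epsilon_g}\Big(\int_{t'}^th\Big)dt'.\qquad∎$$

### C. Test Problems

Some ball of radius $r$ inside $\mathcal X$ touches its boundary. Place the origin at the contact point, and let $u$ be the inward unit normal. Then
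$$ru+r\mathbb B\subseteq\mathcal X\subseteq\{x:u^\top x\ge0\}.$$
Choose a unit vector $v\perp u$. For $|s|\le1$, define
$$f_s(x):=(u-sv)^\top x+\tfrac12\|x\|^2,\qquad G_s(x):=(sv-u)^\top x.$$

Let $P_s$ be the problem with objective $f_s$ and $g_1=G_s$. Constraint functions that are not specified always equal $-1$. Since $f_s+G_s=\frac12\|x\|^2$, problem $P_s$ has solution $0$ with multiplier $1$, and $ru$ is a Slater point.

Let $Q$ be the problem with objective $f_0$ and all $g_j=-1$. Its solution is also $0$. The choice of $H$ ensures that these problems, and the translates and variants used below, satisfy Assumption 1.

**Lemma 2.** *Let $\rho,s\in(0,1]$ and $a\in[0,1]$. Let $\mathcal Y$ be closed and convex, with*
$$(a+\rho)u+\rho\mathbb B\subseteq\mathcal Y\subseteq\{x:u^\top x\ge a\}.$$
*Then the minimizer $\bar x$ of $f_s$ on $\mathcal Y$ satisfies*
$$f_s(\bar x)\le f_s(au)-\rho s^2/12,\qquad \rho s/12\le v^\top\bar x\le2s.$$

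*Proof.* For $0\le t\le\rho$, the point $x=(a+t^2/\rho)u+tv$ belongs to the inner ball. Moreover,
$$f_s(x)-f_s(au)=\frac{(1+a)t^2}{\rho}+\frac{t^4}{2\rho^2}+\frac{t^2}2-st\le\frac{3t^2}\rho-st.$$
Taking $t=\rho s/6$ gives the first claim. Every $x\in\mathcal Y$ satisfies $f_s(x)-f_s(au)\ge\frac12(v^\top x)^2-s\,v^\top x$. Combining this with the first claim gives the second. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Proof of Theorem 1

Let $s=\sqrt{\bar e}/2$. Let $P'$ have objective $f_s(\cdot+\bar eu)$ and constraint function $G_s(\cdot+\bar eu)$.

Apply Lemma 2 to $\mathcal Y=\mathcal X+\bar eu$, with $\rho=r$ and $a=\bar e$. Its minimizer satisfies $G_s(\bar x)\le2s^2-\bar e<0$. Hence $P'$ has solution $x'=\bar x-\bar eu$ with zero multiplier, and $\|x'\|\ge rs/12$.

Problem $P_s$ with noise $e\equiv\bar eu$ and problem $P'$ without noise have identical input-output maps. They therefore share a closed-loop solution, which gives $\nu\ge\|x'\|/2$. Also,
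$$\|\hat x\|^2+\|\hat x-x'\|^2\ge\|x'\|^2/2.$$
Applying (3) to both problems gives $J\ge\|x'\|^2/16$. ∎

### B. Proof of Theorem 2

In this subsection, $K$ denotes constants that may depend on the tuning, but not on $\epsilon_\omega$ or the initial state. The following lemma places no restriction on the gains or the filter constant.

**Lemma 3.** *Fix $z\in\mathbb R^n$. Suppose $x$ obeys (5), and $\zeta:=\mathcal F[x-z]$ satisfies $\limsup\|\xi-\zeta\|\le\varepsilon\le1$. Then*
$$\langle\|x-\mathrm{Proj}_{\mathcal X_a}(z)\|\rangle\le K\sqrt\varepsilon,$$
*where $K$ may depend on $z$ but not on $\varepsilon$.*

*Proof.* Put $p=\mathrm{Proj}_{\mathcal X_a}(x-\alpha_x\zeta)-x$. Then $\dot x=k_xp+w$, with $\limsup\|w\|\le K\varepsilon$. Since $x\in\mathcal X_a$, the projection inequality gives $(\zeta+p/\alpha_x)^\top p\le0$.

The function
$$\Gamma(x,\zeta):=\max_{x'\in\mathcal X_a}\Big\{\zeta^\top(x-x')-\frac{\|x-x'\|^2}{2\alpha_x}\Big\}$$
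has the unique maximizer $x+p$. Hence it is $C^1$, with $\nabla_x\Gamma=\zeta+p/\alpha_x$ and $\nabla_\zeta\Gamma=-p$. The quantity $U:=\frac12\|x-z\|^2+k_x\epsilon_g\Gamma$ is bounded along the solution, and
$$\dot U\le k_x\zeta^\top p+k_x^2\epsilon_g(\zeta+p/\alpha_x)^\top p+K\|w\|\le-\frac{k_x}{\alpha_x}\|p\|^2+K\|w\|.$$
Thus $\langle\|p\|^2\rangle\le K\varepsilon$.

The lag $\ell:=\zeta-(x-z)$ obeys $\dot\ell=-\ell/\epsilon_g-\dot x$. Therefore $\langle\|\ell\|\rangle\le\epsilon_g\langle\|\dot x\|\rangle\le K\sqrt\varepsilon$.

Finally, $-\zeta-p/\alpha_x$ is normal to $\mathcal X_a$ at $x+p$, so
$$x+p=\mathrm{Proj}_{\mathcal X_a}\big(z-\ell+(1-1/\alpha_x)p\big).$$
Nonexpansiveness gives $\|x-\mathrm{Proj}_{\mathcal X_a}(z)\|\le\|\ell\|+(2+1/\alpha_x)\|p\|$. ∎

Set $s_0=r/(192(n+1))$ and $\bar e_0=(2s_0)^3$. We proceed in four steps.

**Step 1)** *Bound the errors below by the probing radius.*

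Since $u^\top x\ge a$ and $d$ has zero mean, $\langle u^\top\hat x\rangle\ge a$. Problem $Q$ then gives
$$\nu\ge a,\qquad J\ge a. \tag{9}$$
This proves the theorem when $a>4s_0^2$. Assume from now on that $a\le4s_0^2$.

**Step 2)** *Locate the input when the multipliers vanish.*

Let $0<s\le s_0$ and $a\le4s^2$. Suppose that $\lambda(t)\to0$ and that the objective measurement is
$$y_0=f_s(\hat x)\qquad\text{or}\qquad y_0=f_0(\hat x)-s\epsilon_av^\top d(t/\epsilon_\omega). \tag{10}$$
We claim that, for sufficiently small $\epsilon_\omega$,
$$\langle\|\hat x\|\rangle\ge rs/48. \tag{11}$$

With $x$ frozen, the period average of $y_0d/(\epsilon_a\eta_d)$ is, in both cases,
$$x+u-sv+b,\qquad b:=\frac{\epsilon_a}{2\eta_d}\int_0^1\|d\|^2d,\qquad \|b\|\le\frac{na}2.$$
Since $\|\dot x\|\le k_x\operatorname{diam}\mathcal X$, Lemma 1 verifies the hypothesis of Lemma 3 with $z=sv-u-b$ and $\varepsilon=K\epsilon_\omega$.

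Let $\bar x=\mathrm{Proj}_{\mathcal X_a}(sv-u)$, which minimizes $f_s$ on $\mathcal X_a$. For small $\epsilon_\omega$,
$$\langle\|\hat x-\bar x\|\rangle\le a+na/2+K\sqrt{\epsilon_\omega}\le(n+1)a\le rs/48.$$
As $a\le r/2$, Lemma 2 applies to $\mathcal X_a$ with $\rho=r/2$. It gives $\|\bar x\|\ge rs/24$, and (11) follows.

We will also use the following observation. If eventually $\mu_j\le-\gamma<0$, then $\dot\lambda_j\le-k_\lambda\min\{\lambda_j,\alpha_\lambda\gamma\}$, so $\lambda_j\to0$.

**Step 3)** *Treat the case $a\ge\bar e^{2/3}$.*

The loss bound follows from (9). Set $s=\sqrt a/2$, and take any noise-free solution for $P_s$. Suppose that $\limsup\|\hat x\|<rs/48$.

Then eventually $\|x\|\le s$, so $G_s(x)\le s^2-a=-3s^2$. Since $G_s$ is linear, Lemma 1 gives $\mu_1\le-2s^2$ eventually, provided $\epsilon_\omega$ is small. The other components of $\mu$ tend to $-1$.

Thus $\lambda\to0$, and (11) contradicts the supposition. Hence $\nu\ge rs/48\ge r\bar e^{1/3}/96$.

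**Step 4)** *Treat the case $a<\bar e^{2/3}$.*

Set $s=\bar e^{1/3}/2$. From any initial state, run the controller with the second measurement in (10) and with all constraint outputs equal to $-1$. Then $|y_0-f_0(\hat x)|\le sa\le\bar e/2$.

The derivative of $f_0$ along $u$ is at least $1/2$ on the segment $\hat x+[-\bar e,\bar e]u$. There is therefore a unique $e(t)\in[-\bar e,\bar e]u$ with $f_0(\hat x+e)=y_0$. It depends continuously on $(\hat x,y_0)$, so it is measurable.

The trajectory is thus a solution for $Q$ with admissible noise, and $\lambda\to0$ along it. By (11) and (3),
$$\nu\ge rs/48,\qquad J\ge\tfrac12(rs/48)^2.\qquad∎$$

### C. Proof of Theorem 3

Assume $\bar e\le1/2$. Suppose a noise-free solution for $Q$ has its input within distance $R$ of a point $x^\circ\in\mathcal X$. We first show that
$$0<s\le1,\quad sR\le\bar e/2\qquad\Longrightarrow\qquad \nu\ge rs/12,\quad J\ge rs^2/12. \tag{12}$$

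The two objectives $f_0(x)\mp s\,v^\top(x-x^\circ)$ differ from $f_0$ by at most $\bar e/2$ along this input. As in Step 4, noise parallel to $u$ makes either objective reproduce the outputs of $Q$. The same input is therefore a solution for both.

Apply Lemma 2 with $\mathcal Y=\mathcal X$, $a=0$, $\rho=r$, and each of $\pm v$. The two minimizers are at least $rs/6$ apart. At any point of $\mathcal X$, the two optimality gaps sum to
$$2f_0-\min_{\mathcal X} f_s-\min_{\mathcal X} f_{-s}\ge rs^2/6.$$
This proves (12).

If $a<\bar e^{2/3}$, both parts of the theorem follow from (12) with $R=\beta a$ and $s=\bar e^{1/3}/(2\beta)$. Now let $a\ge\bar e^{2/3}$.

For (a), fix $t'$ with $\pi(t')\ne0$, and put $u'=-\pi(t')/\|\pi(t')\|$. Let $x'$ minimize $u'^\top x$ on $\mathcal X$. Feasibility of $x(t)+\pi(t')$ gives $u'^\top(x(t)-x')\ge\|\pi(t')\|$. Since $\pi$ has zero mean, the objective $u'^\top(x-x')+\frac12\|x-x'\|^2$ has loss at least $\|\pi(t')\|$. Hence $J\ge a$.

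For (b), take $s=\sqrt a/2$, and apply Lemma 2 to $\mathcal X_a$ with $\rho=r/2$. Since $G_s(\bar x)\le2s^2-a<0$, the point $\bar x$ solves the shrunken version of $P_s$. If $a_0$ is small enough, then
$$\nu\ge r\sqrt a/48-\beta a\ge r\sqrt a/96.\qquad∎$$

## Appendix C. Proofs of the Upper Bounds

Throughout, (7) holds and $\epsilon_a\le1$. For the P-PDZD, $k_x=1$ and $\alpha_x=2$. Constants $C$ do not depend on the problem, the initial state, $\bar e$, or the remaining tuning parameters.

Put $\sigma=\epsilon_a$ for the P-PDZD and $\sigma=\epsilon_a\sqrt\tau$ for the B-PDZD, so that $\|\hat x-x\|\le\bar d\sigma$. Let $x_\lambda$ minimize $L(\cdot,\lambda)$ on $\mathcal X$, with value $q(\lambda)$. Define
$$V:=L(x,\lambda)-q(\lambda),\qquad D(\lambda):=f^*-q(\lambda).$$
The function $D$ is $C$-Lipschitz and nonnegative on $\Lambda$, and $D(\lambda^*)=0$. Strong convexity and $L(x^*,\lambda)\le f^*$ give
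$$\tfrac12\|x-x_\lambda\|^2\le V,\qquad \tfrac12\|x_\lambda-x^*\|^2\le D(\lambda). \tag{13}$$

### A. The Filters and the Dual Loop

**Lemma 4.** *Let $\tilde e:=\mathcal F[e]$, so that $\|\tilde e\|\le\bar e$. For both controllers, for all large $t$ and all $\lambda'\in\Lambda$, we have $\|\dot\lambda\|\le C\bar e^2$ and*
$$\|\xi-A\nabla_xL(x,\lambda)\|\le\frac C{\epsilon_a}\Big(\sigma^2+\bar e^2+\bar e\,\|\nabla_xL(x,\lambda)\|\Big), \tag{14}$$
$$\frac1{2\alpha_\lambda}\frac d{dt}\|\lambda-\lambda'\|^2\le L(x+\tilde e,\lambda)-L(x+\tilde e,\lambda')+C(\sigma^2+\bar e^2). \tag{15}$$

*Proof.* The signals $x$ and $\lambda$ are $C$-Lipschitz in time. We check the same for $A$ under (6). Property (B2) and $\|\dot x\|_x\le\sqrt n$ give $-2\sqrt n\,S\preceq\dot S\preceq2\sqrt n\,S$ for $S=A^{-2}$. Operator monotonicity of the square root then gives
$$A(x(t'))\preceq e^{\sqrt n|t-t'|}A(x(t)).$$
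Since $\|A\|\le1$, the signal $A(x(t))$ is $\sqrt n$-Lipschitz.

Write $L$ and $\nabla_xL$ for their values at $(x,\lambda)$. Taylor's formula gives
$$y_0+\lambda^\top y=L+\epsilon_ad^\top A\nabla_xL+E,\qquad |E|\le\bar e\|\nabla_xL\|+C(\sigma^2+\bar e^2).$$
The input of the $\xi$-filter is therefore
$$A\nabla_xL+\Big[\frac{L\,d}{\epsilon_a\eta_d}+\Big(\frac{dd^\top}{\eta_d}-I\Big)A\nabla_xL\Big]+\frac{E\,d}{\epsilon_a\eta_d}.$$
Apply Lemma 1 to the bracket with $K=C/\epsilon_a$. Apply (8) to $A\nabla_xL$ and to $\|\nabla_xL\|$. Together with (7), this proves (14). In the decentralized implementation the same computation applies block by block, because the terms omitted by agent $i$ do not depend on $x_i$.

Similarly, with $\nabla g$ denoting the Jacobian,
$$y=g(x)+\nabla g(x)(\epsilon_aAd+e)+O(\sigma^2+\bar e^2).$$
Lemma 1 controls the term containing $d$. Freezing $g(x)$ and $\nabla g(x)$ at time $t$ inside the filter costs $O(\epsilon_g)$. Hence, eventually,
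$$\|\mu-g(x+\tilde e)\|\le C(\sigma^2+\bar e^2).$$
In particular, $\|\mu\|\le C$ and $\|\dot\lambda\|\le\alpha_\lambda\|\mu\|\le C\bar e^2$.

The projection inequality $(\alpha_\lambda\mu-\dot\lambda)^\top(\lambda'-\lambda-\dot\lambda)\le0$ gives
$$\dot\lambda^\top(\lambda-\lambda')\le\alpha_\lambda\mu^\top(\lambda-\lambda')+\alpha_\lambda^2\|\mu\|^2/4.$$
Substituting the estimate of $\mu$ proves (15). ∎

The dual function need not be strongly concave, so (15) directly controls only time averages. The next lemma excludes occasional large excursions.

**Lemma 5.** *Let $\gamma,\delta>0$. Suppose a $C^1$ curve $\lambda(t)\in\Lambda$ satisfies, for all large $t$ and all $\lambda'\in\Lambda$,*
$$\frac d{dt}\|\lambda-\lambda'\|^2\le\gamma\big(D(\lambda')-D(\lambda)+\delta\big).$$
*Then $\limsup D(\lambda(t))\le4(9^m+1)\delta$.*

*Proof.* Taking $\lambda'=\lambda^*$ shows that $D(\lambda(t'))\le2\delta$ at some arbitrarily late time $t'$. Suppose that $D(\lambda(t_{N+1}))=2(N+1)\delta$ at a later time $t_{N+1}$, for an integer $N\ge1$. By continuity, it suffices to show that $N\le2\cdot9^m$.

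For $1\le i\le N$, let $t_i$ be the last time in $[t',t_{N+1}]$ at which $D=2i\delta$. Then $t_1<\dots<t_{N+1}$, and $D\ge2j\delta$ on $[t_j,t_{N+1}]$. For $i<j$, the distance to $\lambda(t_i)$ is therefore strictly decreasing on that interval. With $p_i:=\lambda(t_i)-\lambda(t_{N+1})$, this gives
$$\|p_k-p_i\|<\|p_j-p_i\|\qquad(i<j<k\le N+1). \tag{16}$$
The vectors $p_1,\dots,p_N$ are nonzero, and $p_{N+1}=0$.

Suppose that $p_i,p_j,p_k$, with $i<j<k\le N$, have pairwise angles at most $\pi/6$. Using (16) with last index $N+1$ gives
$$\|p_j\|^2>2p_i^\top p_j\ge\sqrt3\,\|p_i\|\|p_j\|.$$
Thus $\|p_j\|>\sqrt3\|p_i\|$, and likewise $\|p_k\|>\sqrt3\|p_j\|$. It follows that
$$\|p_k-p_i\|>(\sqrt3-1/\sqrt3)\|p_j\|>\|p_j\|.$$
On the other hand,
$$\|p_j-p_i\|^2\le\|p_j\|^2+\|p_i\|^2-\sqrt3\|p_i\|\|p_j\|<\|p_j\|^2.$$
These two inequalities contradict (16).

The unit sphere is covered by at most $9^m$ balls of radius $1/4$, and two unit vectors in one such ball make an angle below $\pi/6$. Each ball thus contains $p_i/\|p_i\|$ for at most two indices. Hence $N\le2\cdot9^m$. ∎

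**Lemma 6.** *Let $\delta\ge\sigma^2+\bar e$, and suppose that $V\le\delta$ eventually along every solution. Then $\limsup D(\lambda(t))\le C\delta$, $\nu\le C\sqrt\delta$, and $J\le C\delta$.*

*Proof.* Replacing $x+\tilde e$ by $x$ in (15) costs at most $C\bar e$. Hence, eventually,
$$\frac1{2\alpha_\lambda}\frac d{dt}\|\lambda-\lambda'\|^2\le q(\lambda)-L(x,\lambda')+C\delta. \tag{17}$$
Since $L(x,\lambda')\ge q(\lambda')$, Lemma 5 bounds $D$. Then (13) and $\|\hat x-x\|\le\bar d\sigma$ bound $\nu$.

Averaging (17) and using $q\le f^*$ gives $\langle L(x,\lambda')\rangle\le f^*+C\delta$. By Taylor's formula and the first bound of Lemma 1, replacing $x$ by $\hat x$ adds at most $C(\sigma^2+\epsilon_\omega)$ to this average.

The choice $\lambda'=0$ bounds the objective loss. To bound $\langle g_j(\hat x)\rangle$, obtain $\lambda'\in\Lambda$ by adding $1$ to the $j$-th entry of $\lambda^*$, and use $L(\hat x,\lambda^*)\ge f^*$. ∎

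### B. Proof of Theorem 4

Put $w=\xi-\nabla_xL$. By (5), $\dot x$ minimizes $\xi^\top h+\frac14\|h\|^2$ over $h\in\mathcal X_a-x$. For any $x'=x+h\in\mathcal X_a$, Young's inequality and strong convexity give
$$\begin{aligned}
\nabla_xL^\top\dot x&\le\xi^\top\dot x+\tfrac14\|\dot x\|^2+\|w\|^2\\
&\le\nabla_xL^\top h+\tfrac12\|h\|^2+2\|w\|^2\\
&\le L(x',\lambda)-L(x,\lambda)+2\|w\|^2.
\end{aligned}$$
Since $\|\dot\lambda\|\le C\bar e^2$, for almost every large $t$ we obtain
$$\dot V\le-V+\big[L(x',\lambda)-q(\lambda)\big]+2\|w\|^2+C\bar e^2. \tag{18}$$

*Part (a).* Take $x'=(1-a/r)x_\lambda+au$. It belongs to $\mathcal X_a$ because $ru+r\mathbb B\subseteq\mathcal X$. The bracket in (18) is then at most $C\epsilon_a$, and (14) gives $\|w\|\le C(\epsilon_a+\bar e/\epsilon_a)$.

Hence $V\le C(\epsilon_a+\bar e^2/\epsilon_a^2)$ eventually. Since $\sigma^2+\bar e\le2(\epsilon_a+\bar e^2/\epsilon_a^2)$, Lemma 6 completes the proof.

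*Part (b).* Choose $\kappa\ge1$ large, and then take $\bar e$ small. By the proof of (a) and (13), both $x$ and $x_\lambda$ eventually lie within
$$C\big(\sqrt{\kappa\bar e}+1/\kappa\big)\le r_0/2$$
of $x^*$. Consequently $x_\lambda\in\mathcal X_a$, $\nabla_xL(x_\lambda,\lambda)=0$, and $x+\tilde e\in\mathcal X$.

By (13), $\|\nabla_xL(x,\lambda)\|^2\le CV$. Thus (14) improves to
$$\|w\|^2\le C(\kappa^2\bar e^2+V/\kappa^2).$$
Take $x'=x_\lambda$ in (18). For large $\kappa$, this gives $\dot V\le-V/2+C\kappa^2\bar e^2$, so $V\le C\kappa^2\bar e^2$ eventually. Therefore
$$L(x+\tilde e,\lambda)\le q(\lambda)+C\|x+\tilde e-x_\lambda\|^2\le q(\lambda)+C\kappa^2\bar e^2.$$
Also $L(x+\tilde e,\lambda')\ge q(\lambda')$. Inequality (15) and Lemma 5 now give $\limsup D\le C\kappa^2\bar e^2$. By (13), $\nu\le C\kappa\bar e$.

For the lower bound, let $\bar e\le r-r_0$. The objectives $\frac12\|x-ru\mp\bar ev\|^2$, with respective noise $\pm\bar ev$, belong to the restricted class and produce the same outputs. Their minimizers are $2\bar e$ apart, so $\nu\ge\bar e$. ∎

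### C. Proof of Theorem 5

Here $\sigma^2=\bar e$, so (14) gives
$$\|\xi-A\nabla_xL\|\le C\bar e/\epsilon_a=C\epsilon_a\tau.$$
Fix $\epsilon_a\le1$ with $C\epsilon_a\le1/8$ and $\epsilon_a\bar d<1$. Take $\bar e_0\le\epsilon_a^2$, so that $\tau\le1$. Define
$$F_\lambda:=L(\cdot,\lambda)/\tau+\phi,\qquad W:=F_\lambda(x)-\min F_\lambda,\qquad z:=A\nabla F_\lambda(x).$$
Eventually, $\dot x=-A\,\mathrm{sat}(z+w)$ with $\|w\|\le1/8$.

**Step 1)** *Show that $\|z\|\le1/2$ implies $W\le1/3$.*

For $x+h\in\operatorname{int}\mathcal X$, put $t_1=\|h\|_x$ and $t_2=\|h\|/\sqrt\tau$. Then $\|A^{-1}h\|\le t_1+t_2$. By (B4) and strong convexity,
$$\begin{aligned}
F_\lambda(x)-F_\lambda(x+h)&\le\big[t_1/2-\omega(t_1)\big]+\big[t_2/2-t_2^2/2\big]\\
&\le(\ln2-\tfrac12)+\tfrac18<\tfrac13.
\end{aligned}$$

**Step 2)** *Show that $W\le1/3$ eventually.*

If $W>1/3$, Step 1 gives $\|z+w\|\ge3/8$. The vector $p:=\mathrm{sat}(z+w)$ then satisfies $\|p\|\ge3/8$ and $(z+w)^\top p\ge\|p\|^2$. Hence
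$$z^\top p\ge\|p\|\big(\|p\|-1/8\big)\ge3/32.$$
The function $W$ is $(C/\tau)$-Lipschitz in $\lambda$. For small $\bar e_0$, it follows that
$$\dot W\le-3/32+C\bar e^2/\tau\le-1/16$$
at almost every late time with $W>1/3$. Thus $W$ enters $[0,1/3]$ and remains there.

**Step 3)** *Bound the Lagrangian gap.*

Let $x'$ minimize $F_\lambda$, so that $\nabla_xL(x',\lambda)=-\tau\nabla\phi(x')$. Convexity and (B3), extended to $\mathcal X$ by continuity, give
$$L(x',\lambda)-q(\lambda)\le\vartheta\tau.$$
By (B4), $\omega(\|x-x'\|_{x'})\le W\le1/3$, so $\|x-x'\|_{x'}\le2$. Convexity of $\phi$ and (B2) then give $\phi(x')-\phi(x)\le2\sqrt\vartheta$. Therefore
$$V\le\vartheta\tau+\tau\big(W+\phi(x')-\phi(x)\big)\le(\sqrt\vartheta+1)^2\tau.$$
Since $\tau=\bar e/\epsilon_a^2$ and $\epsilon_a$ is a constant, Lemma 6 completes the proof. ∎

## References

[1] X. Chen, J. I. Poveda, and N. Li, "Model-free feedback constrained optimization via projected primal-dual zeroth-order dynamics," arXiv:2206.11123, 2022.

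[2] X. Chen, J. I. Poveda, and N. Li, "Continuous-time zeroth-order dynamics with projection maps: Model-free feedback optimization with safety guarantees," arXiv:2303.06858, 2023.

[3] J. I. Poveda and N. Li, "Robust hybrid zero-order optimization algorithms with acceleration via averaging in time," *Automatica*, 2021.

[4] C. Labar, C. Ebenbauer, and L. Marconi, "ISS-like properties in Lie-bracket approximations and application to extremum seeking," *Automatica*, 2022.

[5] R. Suttner and S. Dashkovskiy, "Robustness and averaging properties of a large-amplitude, high-frequency extremum seeking control scheme," *Automatica*, 2022.

[6] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, "A theoretical and empirical comparison of gradient approximations in derivative-free optimization," *Found. Comput. Math.*, 2022.

[7] Y. Li and A. Risteski, "Algorithms and matching lower bounds for approximately-convex optimization," *NIPS*, 2016.

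[8] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, and A. Gasnikov, "Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization," arXiv:2306.16371.

[9] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[10] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[11] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," *COLT*, 2008.

[12] E. Hazan and K. Y. Levy, "Bandit convex optimization: Towards tight bounds," *NIPS*, 2014.

[13] D. DeHaan and M. Guay, "Extremum-seeking control of state-constrained nonlinear systems," *Automatica*, 2005.

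[14] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[15] S. Ghadimi, A. Ruszczyński, and M. Wang, "A single timescale stochastic approximation method for nested stochastic optimization," *SIAM J. Optim.*, 2020.

[16] A. Nedić and D. P. Bertsekas, "The effect of deterministic noise in subgradient methods," *Math. Program.*, 2010.

[17] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, 1991.

[18] T. Koren and S. Segal, "Open problem: Tight convergence of SGD in constant dimension," *COLT*, 2020.

[19] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
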